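# On the Exact Unbiasedness of Simulation-based Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** The just identified indirect inference estimator matches an auxiliary estimator to its average over $H$ simulated samples. It has been claimed to be exactly unbiased for all sufficiently large samples. The claim fails in general, and we ask for which models it is true. For regular single-index regression models with a linear auxiliary estimator, exact unbiasedness holds if and only if the mean of the response is affine in the linear predictor and, for every $k\ge2$, its $k$-th cumulant is a polynomial of degree at most $k-2$. The estimator is then unbiased for every sample size $n$, every dimension $p\le n$, every design and every $H$. In all other models its bias is of exact polynomial order for some design. The unbiased class is much larger than the class of location models. Under a growth condition it consists of the spectral measures of operator pencils $A+tB$, with $B\ge0$, at a vector fixed by $B$. We also obtain the exact covariance of the estimator in this class, in which the usual factor $1+1/H$ is replaced by a function of the leverages.

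## 1. Introduction

Finite sample bias is a central concern when the number of parameters $p$ is comparable to the sample size $n$. Simulation offers a general remedy: one looks for the parameter value at which an auxiliary estimator, averaged over $H$ simulated samples, equals its observed value. The result is the Just identified Indirect inference Estimator (JIE), which goes back to Gouriéroux, Monfort and Renault (1993) and Kuk (1995).

Most results on its bias are asymptotic (see e.g. Gouriéroux, Renault and Touzi, 2000; Forneron and Ng, 2018; Guerrier et al., 2019). Exact unbiasedness is known when $H=\infty$ and the bias of the auxiliary estimator is linear (MacKinnon and Smith, 1998; Zhang et al., 2022). For finite $H$ it is elementary in location models, where the simulation error does not depend on the parameter. Guerrier, Karemera, Orso and Victoria-Feser (2018, 2020) state that the JIE is exactly unbiased for every $H$ and all large $n$ in very general models. Their first paper also conjectures an extension to nonlinear asymptotic biases. The statement cannot hold in that generality (Remark 2). However, we are not aware of any attempt to find the models in which it does hold.

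Location models are the natural guess. Elsewhere the JIE inverts a nonlinear random map, and expectation should not commute with inversion. In this paper we show that this guess is wrong, and we determine the unbiased class for single-index regression with a linear auxiliary estimator. The variance of the response must be constant, but its third cumulant may be linear in the predictor, its fourth quadratic, and so on. An explicit two-component normal mixture belongs to the class.

Several ingredients come from other areas. For $p=1$ and a constant covariate, our unbiasedness identity is an integrated form of spectral averaging (Simon and Wolff, 1986; Aleksandrov, 1987; Gesztesy, Makarov and Naboko, 1999). Polynomial moments are the range conditions for the Radon transform, and Lemma 1 is akin to its support theorem (Helgason, 1999). The operator representation rests on the two-variable Nevanlinna theorem of Agler, Tully-Doyle and Young (2016), which builds on Agler, McCarthy and Young (2012). The Jacobian formula from which Appendix A starts is familiar from fiducial inference (Hannig et al., 2016) and from Forneron and Ng (2018). Our contributions are the identity for arbitrary dimension and design, its converse, and the covariance formula.

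Section 2 presents the setting. Section 3 establishes the separate properties and combines them into the main results in Section 3.5. Section 4 gives examples, and Section 5 concludes. The proofs are in the appendices.

## 2. General setting

Let $Y(t,\omega)$ be a measurable simulator that turns a seed $\omega$ and a predictor $t\in\mathbb R$ into a real response. We write $F_t$ for its law, $\varphi(t,\xi)=\mathbb E e^{i\xi Y(t,\omega)}$ for its characteristic function and $\kappa_k(t)$ for its cumulants. Let $X$ be a fixed $n\times p$ design of rank $p$ with rows $x_j^T$. The observations are $y_j=Y(x_j^T\theta_0,\omega_{j0})$, where $\theta_0\in\mathbb R^p$. The seeds $\omega_{jh}$, for $1\le j\le n$ and $0\le h\le H$, are independent and identically distributed.

The auxiliary estimator is the least squares estimator $\hat\theta^{\rm OLS}=(X^TX)^{-1}X^Ty$, or any invertible linear function of it, such as a ridge estimator. It may be inconsistent. For all these choices the JIE $\hat\theta$ solves

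$$
\sum_{j=1}^n x_j\Big\{y_j-\frac1H\sum_{h=1}^H Y(x_j^T\theta,\omega_{jh})\Big\}=0 .\tag{1}
$$

We call the JIE *unbiased* if, for every $\theta_0$, it exists almost surely, is integrable and has mean $\theta_0$. An increasing affine transformation of the response leaves (1) unchanged, and we call such a transformation a *rescaling*.

**Assumption A:** *For almost every $\omega$, the map $t\mapsto Y(t,\omega)$ is continuously differentiable with a strictly positive derivative.*

This holds for simulation by inversion when $F_t(y)$ is continuously differentiable with $\partial_yF>0$ and $\partial_tF<0$. It makes (1) the first-order condition of a strictly convex problem, so there is at most one solution.

**Remark 1:** When $H=1$, every auxiliary estimator that is a one-to-one function of $X^Ty$ also leads to (1). Examples are likelihood estimators for a working model with canonical link, whenever they exist. Our necessary conditions need only one value of $H$, so they also apply to these nonlinear auxiliary estimators.

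**Remark 2:** Let $y_j=\theta_0U_j$ with $U_j$ uniform on $[1/2,3/2]$. Take $\theta_0=1$, the parameter set $[1/3,3]$ and the auxiliary estimator $\bar y$. Its bias function is zero, and the assumptions of Theorem 1 of Guerrier et al. (2018) hold. The JIE is $\bar y/\bar U$, where $\bar U$ is the mean of $nH$ new uniforms. By Jensen's inequality its expectation exceeds 1 for all $n$ and $H$. The gap in their Appendix C is the step that gives $(\mathbb E\Delta^2)^{1/2}$ the order of $\mathbb E\Delta$.

## 3. Exact Properties of Simulation-based Estimators

Assumptions labelled B concern the tails of the response, Assumption C its regularity, and those labelled D the structure of the family. Each property is stated under the assumptions it uses.

### 3.1 Unbiasedness of the JIE

Let $\mathcal H^\infty$ be the space of boundary functions of bounded holomorphic functions on the upper half-plane.

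**Assumption D₁:** *We have $\kappa_1(t)=t$ and $\sup_t\kappa_2(t)<\infty$, and $\varphi(\cdot,\xi)\in\mathcal H^\infty$ for every $\xi>0$.*

In a location model, $\varphi(t,\xi)=e^{i\xi t}\varphi(0,\xi)$ contains the single frequency $\xi$ as a function of $t$. Assumption D₁ only asks that it contain no negative frequency.

**Proposition 1:** *Under Assumptions A and D₁, for every $X$ and $H$, the JIE exists almost surely, is integrable, and satisfies*

$$
\mathbb E[\hat\theta\mid y]=\hat\theta^{\rm OLS}.
$$

*In particular, it is unbiased.*

The proof is in Appendix A. The condition on frequencies can be obtained from a condition on cumulants.

**Assumption B₁:** *For each $t$ there is $\varepsilon>0$ such that $\mathbb Ee^{\varepsilon|Y(t,\omega)|}<\infty$.*

**Assumption D₂:** *We have $\kappa_1(t)=t$, and $\kappa_k$ is a polynomial of degree at most $k-2$ for every $k\ge2$.*

**Lemma 1:** *Consider laws indexed by $t\in\mathbb R$, with moment generating functions $M(t,s)$, whose $k$-th moment is a polynomial in $t$ of degree at most $k$ for every $k$. Suppose that, for some $\varepsilon>0$, $M$ is bounded on*

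$$
\{(t,s)\in\mathbb R^2:\ |s|\le\varepsilon,\ \text{and either } |t|\le1 \text{ or } st\le0\}.
$$

*Then $M(\cdot,i\xi)\in\mathcal H^\infty$ for all $\xi>0$. In particular, Assumptions A, B₁ and D₂ imply D₁.*

The proof is in Appendix B.

### 3.2 Bias of the JIE in Other Models

For the converse we identify the first nonzero term of the bias.

**Assumption C:**

1. *All cumulants are finite and infinitely differentiable in $t$, with $\kappa_1'>0$ and $\kappa_2>0$.*
2. *For every $c>0$, $\sup\{|\varphi(t,\xi)|:|t|\le c,\ |\xi|\ge1/c\}<1$.*
3. *For each $t$ and independent seeds $\omega,\omega'$, the equation $Y(T,\omega')=Y(t,\omega)$ almost surely has a solution, and $\mathbb E|T|^q<\infty$ for some $q>1$.*

The second part is Cramér's condition. The third asks for slightly more than a finite mean of the JIE based on one observation and one simulation.

**Proposition 2:** *Suppose Assumptions A and C hold. Let $X=(1,\dots,1)^T$, fix $H$ and $\theta_0$, and let $n\to\infty$. Then*

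$$
\mathbb E\hat\theta-\theta_0=\frac{\kappa_2'\kappa_1'-(H+1)\kappa_2\kappa_1''}{2nH(\kappa_1')^3}(\theta_0)+o(n^{-1}).\tag{2}
$$

*Suppose further that $\kappa_1(t)=t$ and that, for some $k\ge2$, $\kappa_r$ is a polynomial of degree at most $r-2$ whenever $2\le r<k$. Then*

$$
\mathbb E\hat\theta-\theta_0=\frac{(-1)^k\kappa_k^{(k-1)}(\theta_0)}{k!\,(nH)^{k-1}}+o(n^{1-k}).\tag{3}
$$

The proof is in Appendix C. Formula (2) is an instance of the known second-order expansions cited in Section 1. The characterization needs (3) at every order.

### 3.3 Representation of the Unbiased Models

Assumption D₂ does not say which polynomials can occur, or whether any family other than a location family satisfies it. The following description gives a way to construct such families.

**Assumption B₂:** *There are $\varepsilon,\beta,C>0$ such that $\mathbb Ee^{\varepsilon|Y(t,\omega)|}\le Ce^{\varepsilon\beta|t|}$ for all $t$.*

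**Assumption D₃:** *On some Hilbert space there are a self-adjoint operator $A$, a bounded operator $B\ge0$ and a unit vector $e$ in the domain of $A$ such that*

$$
Be=e,\qquad\langle Ae,e\rangle=0,\qquad\varphi(t,\xi)=\langle e^{i\xi(A+tB)}e,e\rangle .
$$

Thus $F_t$ is the spectral measure of $A+tB$ at $e$. It has mean $t$ and variance $\sigma^2=\|Ae\|^2$. If $A$ and $B$ commute, it is a location family.

**Proposition 3:** *Assumption D₃ implies D₁. Assumptions A, B₂ and D₂ together imply D₃.*

The proof is in Appendix D.

### 3.4 Covariance of the JIE

Let $\ell_j=x_j^T(X^TX)^{-1}x_j$ be the leverages. Under Assumption D₃, define

$$
w(\ell)=2\int_0^1(1-r)\,\big\|\{I+r\ell(B-I)\}^{-1}Ae\big\|^2\,dr,\qquad0\le\ell<1 .\tag{4}
$$

**Proposition 4:** *Suppose Assumptions A and D₃ hold and $\max_j\ell_j<H$. With $W=\operatorname{diag}\{w(\ell_j/H)\}$,*

$$
\operatorname{var}(\hat\theta\mid y)=\frac1H(X^TX)^{-1}X^TWX(X^TX)^{-1}.
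$$

The proof is in Appendix E. The leverage condition is automatic for $H\ge2$. Although $\hat\theta$ is in general nonlinear in the data, its conditional covariance does not depend on them.

### 3.5 Main Results

**Theorem 1:** *Under Assumptions A, B₁ and C, the following are equivalent.*

1. *The JIE is unbiased for all $n\ge p\ge1$, all designs of rank $p$ and all $H\ge1$.*
2. *For some $H$, and for both designs $(1,\dots,1)^T$ and $(1,2,\dots,1,2)^T$, the bias is $O(n^{-k})$ for every $k$ and every $\theta_0$.*
3. *After a rescaling, $\kappa_1(t)=t$ and $\kappa_k$ is a polynomial of degree at most $k-2$ for every $k\ge2$.*

*Under Assumption B₂, they are also equivalent to the following.*

4. *After a rescaling, $F_t$ is the spectral measure of a pencil $A+tB$ as in Assumption D₃.*

*If these statements fail, then for every $H$ there are $\theta_0$ and an integer $k\ge1$ such that, for one of the two designs in statement 2, $n^k(\mathbb E\hat\theta-\theta_0)$ has a finite nonzero limit.*

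The proof is in Appendix F. Unbiasedness across designs therefore cannot begin at some large sample size: if it holds for large $n$, it already holds at $n=p$. The theorem also excludes a nonlinear mean, so in this setting the conjectured extension to nonlinear asymptotic biases is impossible.

Propositions 1, 3 and 4, together with the law of total variance, give the second result.

**Theorem 2:** *Suppose Assumption A holds, together with either D₃ or both B₂ and D₂. Let $\sigma^2$ be the constant variance of the response. If $\max_j\ell_j<H$, then for every $\theta_0$,*

$$
\mathbb E\hat\theta=\theta_0,\qquad
\operatorname{var}(\hat\theta)=\sigma^2(X^TX)^{-1}+\frac1H(X^TX)^{-1}X^TWX(X^TX)^{-1}.
$$

Since $w(0)=\sigma^2$, the factor $1+1/H$ is recovered as the leverages tend to zero. The formula also covers $p$ proportional to $n$, where that factor can be wrong.

In one dimension, the results extend to general auxiliary estimators with affine bias, at a fixed sample size.

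**Corollary 1:** *Let $\hat\pi(\theta,\omega)$ be an auxiliary estimator of $\theta\in\mathbb R$ in any model, with expectation affine in $\theta$. Suppose that $Y=\hat\pi$ satisfies Assumptions A, B₁ and C, and that its laws form a complete family with positive densities. Then the JIE based on $\hat\pi$ is unbiased for all $H$ if and only if the $k$-th cumulant of $\hat\pi$ is a polynomial in $\theta$ of degree at most $k-2$ for every $k\ge2$.*

The proof is also in Appendix F.

## 4. Unbiased and Biased Estimators in Specific Regression Models

### 4.1 A normal mixture

Write $t=2\sinh\alpha$ and let

$$
F_t=\frac{e^{\alpha}}{2\cosh\alpha}\,\mathcal N(e^{\alpha},1)+\frac{e^{-\alpha}}{2\cosh\alpha}\,\mathcal N(-e^{-\alpha},1).\tag{5}
$$

Both centres and the weight of the upper component increase with $t$, so simulation by inversion satisfies Assumption A. The first three cumulants are $t$, $2$ and $-t$, so this is not a location family. Its mixing distribution is the spectral measure of $A_0+tB_0$ at $e_0$, where

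$$
A_0=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad B_0=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad e_0=\begin{pmatrix}1\\0\end{pmatrix}.
$$

Let $Z$ be multiplication by the variable on $L^2(\mathcal N(0,1))$. Assumption D₃ holds with $A=A_0\otimes I+I\otimes Z$, $B=B_0\otimes I$ and $e=e_0\otimes1$. The JIE is therefore exactly unbiased in model (5) for all $n$, $p$, $X$ and $H$. Formula (4) gives

$$
w(\ell)=1+\frac{2\{-\ell-\log(1-\ell)\}}{\ell^2}.
$$

For $H=1$ and all leverages equal to $1/2$, the covariance of the JIE is $4\log2-1/2\approx2.27$ times that of least squares, rather than twice it.

### 4.2 Rank-one perturbations

The construction works for any centred law $G_0$ with finite variance. Let $A_0$ be multiplication by the variable on $L^2(G_0)$, let $e_0=1$, and let $B_0$ be the projection onto $e_0$. The spectral measures $G_t$ of $A_0+tB_0$ are the Aleksandrov–Clark measures. By Duhamel's formula their characteristic functions $\phi_t$ satisfy

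$$
\partial_t\phi_t(\xi)=i\xi\int_0^1\phi_t(r\xi)\,\phi_t((1-r)\xi)\,dr .
$$

Let $F_t=G_t*\mathcal N(0,1)$, and let $V,V'$ be independent with law $G_t$. Writing $\Phi$ for the standard normal distribution function, Fourier inversion gives

$$
\partial_tF_t(y)=-\int_0^1\mathbb E\,\Phi'\{y-rV-(1-r)V'\}\,dr<0 .
$$

Assumptions A and D₃ thus hold, and every such $G_0$ produces an exactly unbiased regression model.

### 4.3 Biased models

In a natural exponential family, a constant variance forces normality. Among the generalized linear models covered by Theorem 1, only the normal linear model is therefore in the unbiased class.

Every order in (3) occurs. Fix $k\ge2$ and a smooth compactly supported density $b$, and consider the densities

$$
\Phi'(y-t)+\epsilon\sin(t)\,b^{(k)}(y-t).
$$

For small $\epsilon>0$, simulation by inversion satisfies Assumptions A and C. The cumulants of order below $k$ are those of $\mathcal N(t,1)$, while $\kappa_k$ is changed by $(-1)^kk!\,\epsilon\sin t$. For the constant design, the bias is of exact order $n^{1-k}$ except at isolated parameter values.

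## 5. Conclusions

For regular single-index regression with a linear auxiliary estimator, exact unbiasedness of the JIE depends only on the response family. It holds in all dimensions for a class described by polynomial cumulants, whose non-location members come from noncommuting pairs of operators under Assumption B₂. Outside this class, no sample size is large enough to make the JIE unbiased for all designs.

The analysis uses independent responses and a smooth increasing simulator, so it does not cover discrete responses. Beyond Remark 1 and Corollary 1, it does not classify nonlinear auxiliary estimators such as robust estimators or the lasso.

# Appendices

We say that a function has *spectrum* in a set if it is a superposition, in the sense of distributions, of the exponentials $e^{i\langle b,\cdot\rangle}$ with $b$ in that set. We use the following standard facts. A bounded function $u$ belongs to $\mathcal H^\infty$ if and only if its spectrum lies in $[0,\infty)$. Equivalently, $\int ug=0$ for all Schwartz functions $g$ with spectrum in $(0,\infty)$. The space $\mathcal H^\infty$ is an algebra, is closed under bounded pointwise limits, and contains the derivatives of its Lipschitz members.

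## A. Proof of Proposition 1

**Normalization.** Condition on $y$. Repeat each row of $X$ $H$ times and discard zero rows. With $\Gamma=HX^TX$, replace $x_j$ by $\Gamma^{-1/2}x_j$ and $\theta$ by $\Gamma^{1/2}\theta$. Equation (1) becomes

$$
S(\theta):=\sum_jx_jY_j(x_j^T\theta)=s,\qquad\sum_jx_jx_j^T=I,
$$

where the $Y_j$ are independent copies of $Y(\cdot,\omega)$ and $s=\Gamma^{1/2}\hat\theta^{\rm OLS}$. We must show that $\mathbb ES^{-1}(s)=s$. Put $\sigma^2=\sup_t\kappa_2(t)$. For a set $J$ of $p$ indices, let $X_J$ be the matrix of the corresponding rows.

**Existence and integrability.** By Chebyshev's inequality and monotonicity, each $Y_j$ is almost surely onto $\mathbb R$. Hence $S$ is the gradient of a strictly convex superlinear function, and is a $C^1$ diffeomorphism. Put $r_j=x_j^Ts$ and $T_j=Y_j^{-1}(r_j)$. Chebyshev's inequality also gives

$$
\Pr(|T_j-r_j|>u)\le2\sigma^2/u^2 .
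$$

Since $s=\sum_jx_jr_j$, the mean value theorem shows that $\theta=S^{-1}(s)$ solves $\sum_jc_jx_j(x_j^T\theta-T_j)=0$ for some $c_j>0$. A weighted least squares solution is a convex combination of the vectors $X_J^{-1}T_J$ over invertible $X_J$ (Jacobi's formula; see Ben-Tal and Teboulle, 1990). As $X_J^{-1}r_J=s$, we get

$$
\|S^{-1}(s)-s\|\le C_X\max_j|T_j-r_j| .
$$

The expectation of the right side is bounded uniformly in $s$.

**Regularization.** Fix $\delta>0$ and put $\gamma=1+\delta$ and $Z_j(t)=Y_j(t)+\delta t$. Define

$$
S_\delta(\theta)=S(\theta)+\delta\theta=\sum_jx_jZ_j(x_j^T\theta),\qquad\theta_\delta=S_\delta^{-1}.
$$

The residual $\rho(s)=S_\delta(s/\gamma)-s$ satisfies $\mathbb E\|\rho(s)\|^2\le p\sigma^2$. Strong monotonicity shows that $\theta_\delta$ is $1/\delta$-Lipschitz, so

$$
\mathbb E\|\theta_\delta(s)-s/\gamma\|^2\le p\sigma^2/\delta^2 .\tag{A.1}
$$

Write $S_\delta=\nabla\Lambda$ with $\Lambda(0)=0$. Then $\mathbb E\Lambda(\theta)=\gamma\|\theta\|^2/2$. The convex conjugate $\Lambda^*$ has gradient $\theta_\delta$, and strong convexity gives

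$$
0\le\Lambda^*(s)-\{\|s\|^2/\gamma-\Lambda(s/\gamma)\}\le\|\rho(s)\|^2/(2\delta).
$$

Consequently,

$$
\mathbb E\Lambda^*(s)-\frac{\|s\|^2}{2\gamma}\ \text{ is bounded and has gradient }\ \mathbb E\theta_\delta(s)-\frac s\gamma .\tag{A.2}
$$

**A Fourier identity.** For scalar $t$ and $\zeta$, define

$$
\varphi_\delta(t,\zeta)=\mathbb Ee^{i\zeta Z_1(t)},\qquad\psi_\delta(t,\zeta)=\mathbb E[Z_1'(t)e^{i\zeta Z_1(t)}].
$$

Tonelli's theorem gives $\mathbb EY_1'(t)=1$ for almost every $t$. Thus $\varphi(\cdot,\zeta)$ is Lipschitz, and for $\zeta\neq0$ and almost every $t$,

$$
\varphi_\delta=e^{i\delta\zeta t}\varphi,\qquad
\psi_\delta=\frac{\partial_t\varphi_\delta}{i\zeta}=e^{i\delta\zeta t}\Big(\delta\varphi+\frac{\partial_t\varphi}{i\zeta}\Big),\qquad|\psi_\delta|\le\gamma .\tag{A.3}
$$

For $\theta,\xi\in\mathbb R^p$, write $t_j=x_j^T\theta$ and $\xi_j=x_j^T\xi$. The Cauchy–Binet formula and independence give

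$$
\begin{aligned}
Q(\theta,\xi)&:=\mathbb E\big[e^{i\langle\xi,S_\delta(\theta)\rangle}\det DS_\delta(\theta)\big]\\
&=\sum_J\det(X_J)^2\prod_{j\in J}\psi_\delta(t_j,\xi_j)\prod_{j\notin J}\varphi_\delta(t_j,\xi_j).
\end{aligned}\tag{A.4}
$$

Let $G$ be a Schwartz function and let $f(s)=\int e^{i\langle\xi,s\rangle}g(\xi)\,d\xi$ with $g\in C_c^\infty(\mathbb R^p)$. The substitution $s=S_\delta(\theta)$ yields

$$
\int f(s)\,\mathbb EG(\theta_\delta(s))\,ds=\int g(\xi)\int G(\theta)Q(\theta,\xi)\,d\theta\,d\xi .\tag{A.5}
$$

Fubini's theorem applies because $\mathbb E\det DS_\delta=\gamma^p$ almost everywhere.

Fix $\xi$ with all $\xi_j\ne0$, which excludes a null set. Consider a line $\theta=\theta_\perp+\tau\xi$ with $\theta_\perp\perp\xi$. On this line $t_j=x_j^T\theta_\perp+\tau\xi_j$, so each predictor moves in the direction given by the sign of its own frequency $\xi_j$.

By D₁ and the relation $\varphi(t,-\zeta)=\overline{\varphi(t,\zeta)}$, each function $\tau\mapsto\varphi(t_j,\xi_j)$ therefore lies in $\mathcal H^\infty$, and so does its derivative. By (A.3) and (A.4), the restriction of $Q$ to the line is $e^{i\delta\|\xi\|^2\tau}$ times a member of $\mathcal H^\infty$.

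Suppose $G$ has spectrum in the ball of radius $1/R$. If $\|\xi\|>1/(R\delta)$, then $\tau\mapsto G(\theta_\perp+\tau\xi)e^{i\delta\|\xi\|^2\tau}$ has spectrum in $(0,\infty)$. Integrating first along the line gives

$$
\int G(\theta)Q(\theta,\xi)\,d\theta=0\qquad\text{for almost every }\xi\text{ with }\|\xi\|>1/(R\delta).\tag{A.6}
$$

**Polynomial moments.** Choose a Schwartz function $\chi$ with $\chi(0)=1$ and spectrum in the unit ball. Let $P$ be a polynomial of degree at most two. Apply (A.5) and (A.6) to $G(\theta)=P(\theta)\chi(\theta/R)$, and let $R\to\infty$. By (A.1) and dominated convergence,

$$
\int f(s)\,\mathbb EP(\theta_\delta(s))\,ds=0
$$

whenever $g$ vanishes near the origin. Thus the Fourier transform of the continuous tempered function $s\mapsto\mathbb EP(\theta_\delta(s))$ is supported at the origin, and

$$
s\mapsto\mathbb EP(\theta_\delta(s))\ \text{ is a polynomial.}\tag{A.7}
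$$

The bounded function in (A.2) is then a polynomial, hence constant. Therefore $\mathbb E\theta_\delta(s)=s/\gamma$.

**Removing the regularization.** Put $\Delta_\delta=\theta_\delta(\gamma s)-s$ and $\Delta_0=S^{-1}(s)-s$. We have $S(s+\Delta_\delta)=s-\delta\Delta_\delta$. Monotonicity of $S$ gives $\langle\Delta_\delta,\Delta_\delta-\Delta_0\rangle\le0$. Together with the continuity of $S^{-1}$, this shows that

$$
\|\Delta_\delta\|\le\|\Delta_0\|,\qquad\Delta_\delta\to\Delta_0\quad(\delta\downarrow0).\tag{A.8}
$$

Since $\mathbb E\Delta_\delta=0$ and $\Delta_0$ is integrable, $\mathbb E\Delta_0=0$. ∎

## B. Proof of Lemma 1

Let $C$ be the assumed bound on $M$ and let $m_k$ be the $k$-th moment. On $[-1,1]$ we have $|m_k|\le2Ck!\,\varepsilon^{-k}$. Bernstein's growth inequality for polynomials of degree at most $k$ gives

$$
|m_k(z)|\le2Ck!\,\varepsilon^{-k}(1+2|z|)^k,\qquad z\in\mathbb C .
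$$

Hence the series

$$
\sum_{k\ge0}m_k(z)s^k/k!\tag{B.1}
$$

converges uniformly on $\{|s|(1+2|z|)\le\varepsilon/2\}$ and is bounded there by $4C$. For real $z$ it equals $M(z,s)$, since its even terms show that the required exponential moment is finite. With $\eta=\varepsilon/6$, this and the hypothesis give

$$
|M(t,s)|\le4C\qquad\text{if }t\in\mathbb R,\quad|\operatorname{Re}s|\le\eta,\quad t\operatorname{Re}s\le\eta .\tag{B.2}
$$

Fix $\xi>0$ and put $\varrho=e^{2\xi/\eta}$. For $L>0$, define on the closed upper half-plane

$$
\lambda(z)=i\{\log(z+i\varrho L)-\log(z+iL)\}.
$$

This function is holomorphic and $(1+|z|)|\lambda(z)|$ is bounded. For real $t$, comparing the arguments of $t+i\varrho L$ and $t+iL$ shows that

$$
|\operatorname{Re}\lambda(t)|\le\pi/2,\qquad t\operatorname{Re}\lambda(t)\le0 .
$$

There is therefore a connected complex neighbourhood $\mathcal U$ of $[0,\eta/2]$ such that $s=c\lambda(t)$ satisfies the conditions of (B.2) for all $c\in\mathcal U$ and all real $t$.

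Let $g$ be a Schwartz function with spectrum in $(0,\infty)$. By (B.2), the function

$$
c\mapsto\int M(t,c\lambda(t))\,g(t)\,dt
$$

is holomorphic on $\mathcal U$. For small $|c|$, the series (B.1) with $s=c\lambda(z)$ is bounded and holomorphic in the upper half-plane, so the integral vanishes. It then vanishes throughout $\mathcal U$.

Taking $c=\eta/2$ shows that $t\mapsto M(t,\eta\lambda(t)/2)$ lies in $\mathcal H^\infty$. As $L\to\infty$ we have $\eta\lambda(t)/2\to i\xi$, so these functions converge pointwise to $M(t,i\xi)$. They are bounded by $4C$, which proves the first claim.

Under D₂, the $k$-th moment is a polynomial of degree at most $k$. Under A, we have $M(t,s)\le M(0,s)$ when $st\le0$, and $M(t,s)\le M(-1,s)+M(1,s)$ when $|t|\le1$. Assumption B₁ then supplies the required bound. The conditions of D₁ on the mean and variance are part of D₂. ∎

## C. Proof of Proposition 2

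Put $N=nH$, and let $\bar Y_N(t)$ be the mean of the $N$ simulated responses. Then $\bar Y_N(\hat\theta)=\bar y$.

**Truncation.** Fix $a<\theta_0<b$. Since all moments are finite and $\kappa_1$ is strictly increasing, $\Pr(\hat\theta\notin[a,b])=O(n^{-K})$ for every $K$. The JIE lies between the smallest and the largest of the $N$ solutions of $Y(T,\omega_{jh})=y_j$. Hence it exists, and $\mathbb E|\hat\theta|^q=O(N)$. By Hölder's inequality, projecting $\hat\theta$ onto $[a,b]$ changes its mean by $O(n^{-K})$ for every $K$. Given $\bar y=y$, the projection has mean

$$
E_N(y)=a+\int_a^b\Pr(\bar Y_N(t)\le y)\,dt .
$$

Let $\tau=\kappa_1^{-1}$ on $\mathcal J=(\kappa_1(a),\kappa_1(b))$, and let $\mu_{l,N}(t)$ be the $l$-th central moment of $\bar Y_N(t)$. We claim that for every $K\ge1$, uniformly on compact subsets of $\mathcal J$,

$$
E_N(y)=\tau(y)+\sum_{l=2}^{2K}\frac{(-1)^l}{l!}\frac{d^{l-1}}{dy^{l-1}}\big\{\tau'(y)\mu_{l,N}(\tau(y))\big\}+o(N^{-K}).\tag{C.1}
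$$

**Existence of an expansion.** Put $\zeta=(y-\kappa_1(t))/\sqrt{\kappa_2(t)}$ and $z=\sqrt N\zeta$. The Edgeworth expansion (Petrov, 1975, Chapter VI, Theorem 1) gives

$$
\Pr(\bar Y_N(t)\le y)=\Phi(z)+\sum_{r=1}^{2K}N^{-r/2}P_r(z,t)\Phi'(z)+o(N^{-K}),
$$

where $P_r$ is a polynomial in $z$ and the standardized cumulants. The remainder in that theorem is controlled by finitely many moments and by the supremum of the characteristic function away from zero. By Assumption C it is uniform in $t\in[a,b]$ and $y$.

Subtract $\mathbf 1\{z\ge0\}$, whose integral over $[a,b]$ is $\tau(y)-a$. Every explicit term that remains has Gaussian decay in $z$, so only a neighbourhood of $t=\tau(y)$ contributes. There $\zeta$ is a smooth coordinate, locally uniformly in $y$. Change variables from $t$ to $z$ and expand the smooth coefficients and the Jacobian in $\zeta=z/\sqrt N$. This shows that

$$
E_N(y)=\sum_{r=0}^{2K}c_r(y)N^{-r/2}+o(N^{-K})
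$$

locally uniformly, with continuous coefficients $c_r$.

**Identification of the coefficients.** For $g\in C_c^\infty(\mathcal J)$, put $G(y)=\int_y^\infty g$. Then

$$
\int E_Ng=a\int g+\int_a^b\mathbb EG(\bar Y_N(t))\,dt .
$$

Expand $G$ about $\kappa_1(t)$ to order $2K$. The remainder is $O(N^{-K-1/2})$. Substitute $t=\tau(y)$ and integrate the $l$-th term by parts $l-1$ times. The result is (C.1) integrated against $g$. The sum in (C.1) is a polynomial in $1/N$ with continuous coefficients, so this identifies the $c_r$ and proves the claim.

**Conclusion.** The mean $\bar y$ lies in a fixed compact subset of $\mathcal J$ except with probability smaller than any power of $1/n$. Take $K=1$, so that $\mu_{2,N}=\kappa_2/N$, and average over $\bar y$. The bias is

$$
\frac{\tau''\,(\kappa_2\circ\tau)}{2n}+\frac{\{\tau'\,(\kappa_2\circ\tau)\}'}{2nH}+o(n^{-1}),
$$

evaluated at $\kappa_1(\theta_0)$. This is (2).

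For (3) we have $\tau(y)=y$, and we use

$$
\mu_{l,N}=\sum_{\mathcal P}\prod_{V\in\mathcal P}\kappa_{|V|}N^{1-|V|},
$$

where $\mathcal P$ ranges over the partitions of $\{1,\dots,l\}$ without singletons. If all blocks have size below $k$, the product is a polynomial of degree at most $l-2$, and the derivative in (C.1) annihilates it. Every other partition contributes $O(N^{-k})$, except the single block with $l=k$. Taking $K=k-1$ gives

$$
E_N(y)=y+\frac{(-1)^k\kappa_k^{(k-1)}(y)}{k!\,N^{k-1}}+o(N^{1-k}).\tag{C.2}
$$

Averaging over $\bar y$ proves (3). ∎

## D. Proof of Proposition 3

Under D₃ the mean is $t$ and the variance is constant. For $\xi>0$, the operator $e^{i\xi(A+zB)}$ is entire in $z$ because $B$ is bounded. It is a contraction for $\operatorname{Im}z\ge0$ because $B\ge0$. This gives D₁.

For the second assertion we use the following result of Agler, Tully-Doyle and Young (2016, Theorems 1.5 and 1.6 of the arXiv version).

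> Let $\mathcal G$ be holomorphic with nonnegative imaginary part on the product of two upper half-planes, and suppose $\liminf_{u\to\infty}u|\mathcal G(iu,iu)|<\infty$. Then there are a self-adjoint operator $A_1$, an operator $0\le K\le I$ and a vector $e$ on a Hilbert space such that
> $$\mathcal G(z_1,z_2)=\langle\{A_1-z_1(I-K)-z_2K\}^{-1}e,e\rangle .$$

Lemma 1 applies to $Y(t)$. It also applies to $\beta t-Y(t)$. Indeed, the bound for $|t|\le1$ is immediate from B₂. For $st\le0$ and $|s|\le\varepsilon$, Jensen's inequality gives

$$
\mathbb Ee^{s(\beta t-Y(t))}\le\mathbb Ee^{|s|(|Y(t)|-\beta|t|)}\le\max(C,1).
$$

Thus, for $\xi>0$, the function $\varphi(t,\xi)$ extends boundedly to the upper half-plane, and $e^{-i\beta\xi t}\varphi(t,\xi)$ extends boundedly to the lower one. Both extensions are Poisson integrals of continuous functions bounded by 1. By Morera's theorem $\varphi(\cdot,\xi)$ is entire, with

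$$
|\varphi(z,\xi)|\le\max(1,e^{-\beta\xi\operatorname{Im}z}).
$$

It follows that

$$
\mathcal G(z_1,z_2)=i\int_0^\infty e^{i\xi z_1}\varphi\Big(\frac{z_2-z_1}{\beta},\xi\Big)\,d\xi
$$

is holomorphic on the product of upper half-planes and is bounded by $1/\min(\operatorname{Im}z_1,\operatorname{Im}z_2)$. For real $t$,

$$
\mathcal G(z,z+\beta t)=-\mathbb E\{Y(t)+z\}^{-1},\tag{D.1}
$$

which has positive imaginary part.

For fixed $z_1$, the function $\mathcal G$ is bounded on $\{\operatorname{Im}z_2\ge\operatorname{Im}z_1\}$, and (D.1) gives its boundary values. Hence $\operatorname{Im}\mathcal G\ge0$ there. Exchanging the variables covers the remaining points, so the quoted theorem applies.

Set $A=-A_1$ and $B=\beta K$. Then (D.1) equals $-\langle(A+tB+z)^{-1}e,e\rangle$, so $F_t$ is the spectral measure of $A+tB$ at $e$. Its total mass gives $\|e\|=1$, and its finite second moment puts $e$ in the domain of $A$. Its mean gives $\langle Ae,e\rangle=0$ and $\langle Be,e\rangle=1$. Finally, $\|(A+tB)e\|^2=t^2+\kappa_2$ with $\kappa_2$ constant gives $\|Be\|=1$. Equality in the Cauchy–Schwarz inequality forces $Be=e$. ∎

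## E. Proof of Proposition 4

We keep the normalization of Appendix A, in which $\|x_j\|^2=\ell_j/H<1$. Fix $u\in\mathbb R^p$ and put $P(\theta)=(u^T\theta)^2$. By (A.1) and (A.7), the variance of $u^T\theta_\delta(s)$ is a bounded polynomial in $s$. It is therefore a constant $v_\delta$, and $\mathbb EP(\theta_\delta(s))=P(s/\gamma)+v_\delta$.

Take $g=(2\pi)^{-p}$ near the origin in (A.5). Then $\int f=1$ and all higher moments of $f$ vanish. Use the test function $P(\theta)\chi(\theta/R)$, apply (A.6), and rescale both variables. With $G=P\chi$, we obtain

$$
v_\delta=\lim_{R\to\infty}\frac{R^2}{(2\pi)^p}\int_{\|\xi\|\le1/\delta}\int G(\theta)\,Q(R\theta,\xi/R)\,d\theta\,d\xi .\tag{E.1}
$$

Put $a=Ae$. The operator $A/R+t(B-I)$ maps $e$ to $a/R$, which is orthogonal to $e$. Taylor's formula and the spectral theorem give

$$
\varphi_\delta(Rt,\zeta/R)=e^{i\gamma\zeta t}-\frac{\zeta^2}{2R^2}\,q_R(t,\zeta),
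$$

where

$$
q_R(t,\zeta)=2e^{i\gamma\zeta t}\int_0^1(1-r)\big\langle e^{ir\zeta\{A/R+t(B-I)\}}a,a\big\rangle\,dr .
$$

Define a finite measure $\nu$, supported on $[\delta,\delta+\|B\|]$, by requiring for continuous $F$ that

$$
\int F\,d\nu=2\int_0^1(1-r)\big\langle F\{\gamma I+r(B-I)\}a,a\big\rangle\,dr .
$$

The unitary groups generated by $A/R$ converge strongly to the identity. The Dyson series for the bounded perturbation $t(B-I)$ then shows that $q_R(t,\zeta)\to\int e^{ib\zeta t}\,\nu(db)$.

The functions $q_R$ are entire in $t$ and bounded by $\sigma^2e^{C|\zeta||\operatorname{Im}t|}$, with $C$ independent of $R$. By Cauchy's estimates and Vitali's theorem, their $t$-derivatives also converge, and are uniformly bounded for real $t$ and bounded $\zeta$. By (A.3),

$$
\psi_\delta(Rt,\zeta/R)=\gamma e^{i\gamma\zeta t}-\frac{\zeta^2}{2R^2}\Big\{\int be^{ib\zeta t}\,\nu(db)+o(1)\Big\}.
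$$

Expression (A.4) is linear in the pair $(\varphi_\delta,\psi_\delta)$ attached to each $j$. If these pairs are replaced by $e^{ib_j\xi_jt_j}(1,b_j)$, it becomes $\det(M)e^{i\langle\xi,M\theta\rangle}$ with $M=\sum_jb_jx_jx_j^T$. Put $M_{j,b}=\gamma I+(b-\gamma)x_jx_j^T$, which satisfies $M_{j,b}\ge\delta I$ for $b\ge\delta$. Then, boundedly on $\{\|\xi\|\le1/\delta\}$,

$$
R^2\big\{Q(R\theta,\xi/R)-\gamma^pe^{i\gamma\langle\xi,\theta\rangle}\big\}\longrightarrow-\frac12\sum_j\xi_j^2\int\det(M_{j,b})e^{i\langle\xi,M_{j,b}\theta\rangle}\,\nu(db).
$$

Insert this in (E.1). Because $G$ has spectrum in the unit ball, each resulting $\xi$-integral may be extended to $\mathbb R^p$ and evaluated by Fourier inversion. The term $\gamma^pe^{i\gamma\langle\xi,\theta\rangle}$ contributes $R^2G(0)=0$. The term indexed by $(j,b)$ contributes half the second derivative of $G$ at zero in the direction

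$$
M_{j,b}^{-1}x_j=\frac{x_j}{\gamma+(b-\gamma)\|x_j\|^2}.
$$

Hence

$$
v_\delta=\sum_j(u^Tx_j)^2\cdot2\int_0^1(1-r)\big\|\{\gamma I+r\|x_j\|^2(B-I)\}^{-1}a\big\|^2\,dr .
$$

As $\delta\downarrow0$ this tends to $\sum_j(u^Tx_j)^2w(\|x_j\|^2)$. By (A.8) and Fatou's lemma, $\Delta_0$ is square integrable. Dominated convergence then gives

$$
\operatorname{var}(\Delta_0)=\sum_jw(\|x_j\|^2)\,x_jx_j^T .
$$

Each original row occurs $H$ times, and undoing the normalization gives the stated formula. ∎

## F. Proofs of Theorem 1 and Corollary 1

**Theorem 1.** Statement 3 implies statement 1 by Lemma 1 and Proposition 1, and statement 1 implies statement 2. By Propositions 1 and 3, statement 4 implies statement 1, and under B₂ statement 3 implies statement 4. It remains to show that if statement 3 fails, then the last assertion of the theorem holds. That assertion also rules out statement 2.

Fix $H$. For the design $(1,2,\dots,1,2)^T$, equation (1) is the equation for the constant design with $n/2$ observations from the family

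$$
\tilde Y(t)=Y(t,\omega)+2Y(2t,\omega').
$$

This family satisfies Assumptions A and C. For part 3 of C, its root lies between $T_1$ and $T_2/2$, where $T_1$ and $T_2$ are the roots for the two summands. Proposition 2 thus applies to both designs.

If the leading coefficient in (2) is nonzero somewhere for either family, we are done. Otherwise, in both families the variance is proportional to the $(H+1)$-th power of the derivative of the mean. Put $d(t)=\kappa_1'(t)/\kappa_1'(0)$. The first family gives $\kappa_2(t)=\kappa_2(0)d(t)^{H+1}$. The second then gives

$$
\frac{d(t)^{H+1}+4d(2t)^{H+1}}5=\Big\{\frac{d(t)+4d(2t)}5\Big\}^{H+1}.
$$

Strict convexity forces $d(t)=d(2t)$ for all $t$, and continuity at zero gives $d\equiv1$. After a rescaling, $\kappa_1(t)=t$.

Since statement 3 fails, there is a smallest $k\ge2$ for which $\kappa_k$ is not a polynomial of degree at most $k-2$. Choose $\theta_0$ with $\kappa_k^{(k-1)}(\theta_0)\neq0$ and apply (3). ∎

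**Corollary 1.** The JIE based on $\hat\pi$ solves (1) with $n=p=1$, $x_1=1$ and $Y=\hat\pi$. Rescale so that $\kappa_1(t)=t$. Sufficiency follows from Lemma 1 and Proposition 1.

Conversely, unbiasedness and completeness give $\mathbb E[\hat\theta\mid y]=y$ for all $H$ and Lebesgue-almost every $y$. By Assumption C and Fubini's theorem, the root of $Y(T,\omega)=y$ has a finite $q$-th moment for almost every $y$. For such $y\in(a,b)$, the truncation argument of Appendix C gives $E_H(y)-y=O(H^{-K})$ for every $K$. The interval is arbitrary, so (C.2) and induction on $k$ give $\kappa_k^{(k-1)}\equiv0$ for all $k\ge2$. ∎
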